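# Sparse Weights and a Sharp Sample-Size Threshold for Distributionally Robust QCQPs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider a quadratically constrained quadratic program (QCQP) with $m$ random right-hand sides, in which every weighted average of the constraints must hold with probability at least $1-\epsilon$. We determine when a few samples suffice to meet this requirement at near-optimal cost. Suppose that the unknown distribution is anti-concentrated relative to its moments of order $\alpha\in(1,2]$. If the violation level is below $1-1/\alpha$, then $\Theta(\log m)$ samples are necessary and sufficient. If it is above $1-1/\alpha$, every method needs polynomially many samples in $m$. The upper bound follows from a dimension-free sparsity theorem: below the threshold, only averages of a bounded number of constraints need to be tested. We prove this theorem using the fluctuation theory of random walks. It yields a distributionally robust formulation that is a single semi-definite program of polynomial size. For log-concave and Cauchy-type distributions, we show that averages of $K$ constraints determine the violation probability up to $O(\epsilon^2/K)$, and that this order is optimal.**

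## I. Introduction

Optimal power flow and many other planning problems lead to a quadratically constrained quadratic program (QCQP) with a random right-hand side:

$$\min_{x\in\mathbb R^n}x^TM_0x,\quad\text{s.t. }x^TM_ix\ge\xi_i,\quad\forall i\in[m].\tag{1}$$

The matrices $M_i$ are symmetric. The distribution $\mathbb P^0$ of $\xi\in\mathbb R^m$ is known only through independent samples $\xi^1,\dots,\xi^S$. With $\mathcal A(X):=(\langle M_i,X\rangle)_{i\in[m]}$, the semi-definite programming (SDP) relaxation of (1) is

$$\min_{X\succeq0}\ \langle M_0,X\rangle,\quad\text{s.t. }\mathcal A(X)\ge\xi.\tag{2}$$

Graph structure often makes this relaxation exact [2]. We use exactness only to convert a matrix solution into a vector solution.

**Assumption 1.** *For every $X\succeq0$, there exists $x$ such that $\mathcal A(xx^T)\ge\mathcal A(X)$ and $x^TM_0x\le\langle M_0,X\rangle$.*

Let $\Omega$ be the set of weight vectors, that is, nonnegative vectors in $\mathbb R^m$ whose entries sum to one. Brock, Zhang, Mulvaney Kemp, Lavaei and Sojoudi [1] proposed to require that $y=\mathcal A(X)$ satisfy

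$$V(y):=\sup_{\omega\in\Omega}\mathbb P^0\left[\omega^T\xi>\omega^Ty\right]\le\epsilon.\tag{3}$$

We denote the set of such $y$ by $\mathcal F(\epsilon)$. It is a cone quantile in the sense of [4]. Distributionally robust optimization (DRO) over a relative entropy ball leads in [1] to the constraints

$$\omega^Ty\ge\gamma_{(k)}(\omega),\quad\forall\omega\in\Omega,\tag{4}$$

where $\gamma_{(k)}(\omega)$ is the $k$-th smallest of $\omega^T\xi^1,\dots,\omega^T\xi^S$. That work is aimed at small sample sizes, and it conjectures that the resulting solution has the least cost among all solutions of (3). It also conjectures that imposing (4) on the unit vectors enforces it for most random weights.

A finite sample cannot locate a quantile exactly, so optimality requires a tolerance $\Delta\in(0,\epsilon)$. Let $\mathrm{OPT}(\epsilon)$ be the infimum of $x^TM_0x$ subject to $\mathcal A(xx^T)\in\mathcal F(\epsilon)$. We call $x$ an *$(\epsilon,\Delta)$-solution* if

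$$\mathcal A(xx^T)\in\mathcal F(\epsilon),\qquad x^TM_0x\le\mathrm{OPT}(\epsilon-\Delta).$$

This work determines when few samples suffice to find one. We assume only that affine functions of $\xi$ are anti-concentrated relative to their $L^\alpha$ norms for some $\alpha\in(1,2]$. With all parameters other than $m$ fixed, the following dichotomy holds.

- If $\epsilon-\Delta<1-1/\alpha$, the required sample size is $\Theta(\log m)$. It is attained by one SDP of polynomial size, which imposes (4) only on sparse weights (Theorems 4 and 5).
- If $\epsilon-\Delta>1-1/\alpha$, every method needs at least $c\,m^{\min\{2(\epsilon-\Delta),1\}}$ samples (Theorem 5).

For $\alpha=2$, the sample size therefore jumps from $\Theta(\log m)$ to $\Theta(m)$ at level $1/2$. For log-concave distributions and their heavy-tailed relatives, we also find the optimal order of the sparsification error (Theorem 7).

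These results answer both conjectures. With logarithmically many samples, formulation (4) is optimal up to the tolerance $\Delta$ under log-concavity, but it can be arbitrarily suboptimal for independent noise of finite variance. The conjecture on unit vectors is false as stated. Under log-concavity, however, unit vectors at level $\epsilon(1-\epsilon)$ control *all* weights at level $\epsilon$.

The known sample bounds from uniform convergence [6] and scenario optimization [7] grow linearly in $m$ or in the number of decision variables. The optimality guarantees for relative entropy DRO in [3] are asymptotic in $S$. Even checking (4) contains the $\mathcal{NP}$-hard hemisphere problem [5]. For *symmetric* log-concave distributions, upper quantiles are convex in $\omega$ [8], [9], so unit vectors suffice. Without symmetry, comparison with conditional tail means loses a factor $e$ in the violation probability; see [10].

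Bounds of order $\log m$ for convex combinations are familiar from Maurey's sampling argument [11], margin theory [12], [13] and mixture selection [14], and we use these techniques. They measure errors against the size of the individual summands. When the summands nearly cancel, they give no control over the sign of the sum. Our main observation is that the chance constraint itself rules out such cancellation precisely below the level $1-1/\alpha$.

Section II develops the sparse formulation and its guarantees. Section III proves the lower bounds. Section IV gives the sharp rates, and Section V concludes. Throughout, $\|T\|_\alpha:=(\mathbb E|T|^\alpha)^{1/\alpha}$, $t_\pm:=\max\{\pm t,0\}$, and $C$ denotes an absolute constant that may change between occurrences.

## II. Sparse Quantile-based Formulation

Fix $\alpha\in(1,2]$ and $\kappa,d\ge1$, and write $\rho:=1-1/\alpha$.

**Assumption 2.** *The entries of $\xi$ have finite moments of order $\alpha$. Every affine function $T$ of $\xi$ that is not almost surely zero satisfies*

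$$\mathbb P\left[|T|\le t^d\|T\|_\alpha/\kappa\right]\le t,\quad\forall t\in(0,1).\tag{5}$$

No symmetry, independence or unimodality is required. The following families satisfy the assumption with constants independent of $m$.

*Polynomial models.* Suppose that the entries of $\xi$ are polynomials of degree at most $d$ in a log-concave vector. Then (5), with $\alpha=2$ and $\kappa=(Cd)^d$, is the Carbery–Wright inequality [16].

*Bounded densities.* Suppose that every nonconstant affine function $T$ has a density bounded by $B/\|T-\mathbb ET\|_\alpha$. Then (5) holds with $d=2$ and $\kappa=\max\{10B,3\}$. To see this, normalize $\|T-\mathbb ET\|_\alpha=1$, and use the density bound if $|\mathbb ET|\le4/t$ and Markov's inequality otherwise. For $\alpha=2$, this covers every affine image of independent unit-variance variables with densities bounded by $B/\sqrt2$ [17].

**Definition 1 (Sparse Formulation).** *Let $\Omega_K$ be the set of weight vectors with at most $K$ nonzero entries, and define*

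$$V_K(y):=\sup_{\omega\in\Omega_K}\mathbb P^0[\omega^T\xi>\omega^Ty],\qquad\hat{\mathcal F}_K:=\{y\mid\omega^Ty\ge\gamma_{(k)}(\omega),\ \forall\omega\in\Omega_K\},$$

*where $k:=\lceil(1-\epsilon+3\Delta/4)S\rceil$. The $K$-sparse formulation is*

$$\min_{X\succeq0}\ \langle M_0,X\rangle,\quad\text{s.t. }\mathcal A(X)\in\hat{\mathcal F}_K.\tag{6}$$

The case $K=m$ is the formulation of [1]. The case $K=1$ is problem (2) with each $\xi_i$ replaced by an order statistic.

We first describe Maurey's sampling scheme. Let $\eta_1,\dots,\eta_N$ be nonzero random variables with $\sum_i\|\eta_i\|_\alpha=1$, and put

$$T:=\sum\nolimits_i\eta_i,\qquad\pi_i:=\|\eta_i\|_\alpha,\qquad U_i:=\eta_i/\pi_i.$$

Draw indices $J_1,J_2,\dots$ from $\pi$, independently of each other and of $\eta$, and let $\bar T_j:=(U_{J_1}+\dots+U_{J_j})/j$. We write $\mathbb P_\eta$ and $\mathbb E_\eta$ for probability and expectation given $\eta$. Under $\mathbb P_\eta$, the variables $U_{J_l}$ are independent with mean $T$.

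The von Bahr–Esseen inequality [18] states that $\mathbb E|\sum_lD_l|^\alpha\le2\sum_l\mathbb E|D_l|^\alpha$ for independent centered variables $D_l$. Applying it conditionally and using $\|U_i-T\|_\alpha\le2$, we get

$$\mathbb E|\bar T_j-T|\le4j^{-\rho},\quad\forall j\ge1.\tag{7}$$

This estimate is useful only if $T$ is not too small. The next lemma supplies the required lower bound.

**Lemma 1.** *Let $0<\epsilon<\rho$, and define*

$$\kappa':=4e^{d+1}\kappa,\qquad L:=\left\lceil(24\kappa')^{1/(\rho-\epsilon)}\right\rceil,\qquad\Lambda:=2\kappa'L^\epsilon.$$

*Suppose that every nonzero linear combination of $\eta_1,\dots,\eta_N\in L^\alpha$ satisfies (5). Suppose also that every nonnegative combination of at most $L$ of them is positive with probability at most $\epsilon$. Then*

$$\sum\nolimits_i\|\eta_i\|_\alpha\le\Lambda\Big\|\sum\nolimits_i\eta_i\Big\|_\alpha.$$

*Proof.* Discard the zero variables and normalize as above. We must prove that $\tau:=\|T\|_\alpha\ge1/\Lambda$, so we may assume that $\tau\le1/2$.

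Given $\eta$, the sequence $R_j:=j(\bar T_j-T_+)$ is a random walk with steps $U_{J_j}-T_+$. Let $R_j^*:=\max\{0,R_1,\dots,R_j\}$ and $R_0^*:=0$. We use two classical identities of Sparre Andersen and Kac–Spitzer [15], which hold for every random walk with integrable steps. For $s\in(0,1)$ and $w_j:=(1-s)s^{j-1}$, they read

$$\sum_{j\ge1}w_j\,\mathbb P_\eta[R^*_{j-1}=0]=\exp\Big(-\sum_{j\ge1}\frac{s^j}{j}\mathbb P_\eta[R_j>0]\Big),\tag{8}$$

$$\mathbb E_\eta R^*_j-\mathbb E_\eta R^*_{j-1}=\mathbb E_\eta(R_j)_+/j.\tag{9}$$

Splitting off the first step gives $R_j^*=(R_1+R')_+$, where, given $\eta$, the variable $R'$ is independent of $R_1$ and distributed as $R^*_{j-1}$. By (9),

$$\mathbb E_\eta(R_1+R')_-=\mathbb E_\eta R_j^*-\mathbb E_\eta R_{j-1}^*-\mathbb E_\eta R_1=\mathbb E_\eta(R_j)_-/j.$$

The left side is at least $\theta\,\mathbb P_\eta[R^*_{j-1}=0]$, where $\theta:=\mathbb E_\eta(R_1)_-$. Summing with the weights $w_j$ and using (8), we obtain

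$$\theta\exp\Big(-\sum_{j\ge1}\frac{s^j}{j}\mathbb P_\eta[R_j>0]\Big)\le\sum_{j\ge1}w_j\frac{\mathbb E_\eta|R_j|}{j}.$$

Now take logarithms, average over $\eta$, and apply Jensen's inequality on the right:

$$\mathbb E\log\theta-\sum_{j\ge1}\frac{s^j}{j}\mathbb P[R_j>0]\le\log\sum_{j\ge1}w_j\frac{\mathbb E|R_j|}{j}.\tag{10}$$

We choose $s=1-1/L$ and bound the three terms in turn.

First, $R_1\le U_{J_1}-T$, and the latter has conditional mean zero. Hence $\theta\ge\frac12\sum_i\pi_i|U_i-T|$. For any $Z$ satisfying (5), the variable $(\kappa|Z|/\|Z\|_\alpha)^{1/d}$ stochastically dominates a uniform variable on $[0,1]$, so $\mathbb E\log|Z|\ge\log(\|Z\|_\alpha/\kappa)-d$. Since $\|U_i-T\|_\alpha\ge1/2$, concavity of the logarithm gives

$$\mathbb E\log\theta\ge-\log(4\kappa)-d=1-\log\kappa'.$$

Second, $R_j>0$ implies $\bar T_j>0$. For fixed indices and $j\le L$, the variable $\bar T_j$ is a nonnegative combination of at most $L$ of the $\eta_i$. Thus $\mathbb P[R_j>0]\le\epsilon$ for $j\le L$, and

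$$\sum_{j\ge1}\frac{s^j}{j}\mathbb P[R_j>0]\le\epsilon\log L+\sum_{j>L}\frac{s^j}{j}\le\epsilon\log L+1.$$

Third, (7) gives $\mathbb E|R_j|/j\le\tau+4j^{-\rho}$. Because $\rho\le1/2$,

$$\sum_{j\ge1}w_jj^{-\rho}\le\frac1L\sum_{j\le L}j^{-\rho}+L^{-\rho}\le3L^{-\rho}.$$

Substituting these bounds into (10) yields $L^{-\epsilon}/\kappa'\le\tau+12L^{-\rho}$. By the choice of $L$, the last term is at most half of the left side. Therefore $\tau\ge1/\Lambda$. □

The lemma shows that sparse weights control all weights, with an error that does not depend on $m$.

**Theorem 2.** *Suppose that Assumption 2 holds, $0<\epsilon<\rho$ and $K\ge L$. Every $y$ with $V_K(y)\le\epsilon$ satisfies*

$$V(y)\le V_K(y)+2\left(4\kappa\Lambda K^{-\rho}\right)^{1/(d+1)}.$$

*Proof.* Fix $\omega\in\Omega$ and let $\eta_i:=\omega_i(\xi_i-y_i)$. If all these variables vanish, the violation probability is zero. Otherwise, discard the zero variables and rescale so that $\sum_i\|\eta_i\|_\alpha=1$.

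Lemma 1 gives $\|T\|_\alpha\ge1/\Lambda$, and conditioning on the indices gives $\mathbb P[\bar T_K>0]\le V_K(y)$. For $t\in(0,1)$ and $h:=t^d/(\kappa\Lambda)$, inequalities (5) and (7) imply

$$\begin{aligned}\mathbb P[T>0]&\le\mathbb P[\bar T_K>0]+\mathbb P[|T|\le h]+\mathbb P[|\bar T_K-T|>h]\\&\le V_K(y)+t+4\kappa\Lambda K^{-\rho}t^{-d}.\end{aligned}$$

Choose $t=(4\kappa\Lambda K^{-\rho})^{1/(d+1)}$. If this number is at least one, the claim is trivial. □

Next, we estimate $V_K$ from data. This step is standard and holds for every distribution.

**Lemma 3.** *Let $0<\Delta<\epsilon\le1/2$, $\delta\in(0,1)$ and*

$$S\ge C\frac{\epsilon}{\Delta^2}\Big(K\log\frac m\epsilon+\log\frac1\delta\Big).\tag{11}$$

*With probability at least $1-\delta$, every $y\in\mathbb R^m$ satisfies*

$$V_K(y)\le\epsilon-\Delta\ \Longrightarrow\ y\in\hat{\mathcal F}_K\ \Longrightarrow\ V_K(y)<\epsilon-\Delta/2.$$

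*For $K=1$, it suffices that $S\ge C\epsilon\Delta^{-2}\log(2m/\delta)$.*

*Proof.* Let $\hat{\mathbb P}_S$ be the empirical distribution and $H:=\{\xi\mid\omega^T\xi>\omega^Ty\}$. The inequality $\omega^Ty\ge\gamma_{(k)}(\omega)$ is equivalent to $\hat{\mathbb P}_S(H)\le\epsilon-3\Delta/4$.

By [6], for a class of VC dimension $D$, a sample of size $C\epsilon\Delta^{-2}(D\log(1/\epsilon)+\log(1/\delta'))$ ensures with probability at least $1-\delta'$ that every set $H$ in the class satisfies

$$|\hat{\mathbb P}_S(H)-\mathbb P^0(H)|\le\frac{\Delta}{5\epsilon}\max\{\mathbb P^0(H),\epsilon\}.$$

Halfspaces that depend on a fixed set of $K$ coordinates have $D\le K+1$. A union bound over at most $m^K$ supports gives, for all $\omega\in\Omega_K$ and all $y$,

$$\mathbb P^0(H)\le\epsilon-\Delta\ \Longrightarrow\ \hat{\mathbb P}_S(H)\le\epsilon-\tfrac34\Delta\ \Longrightarrow\ \mathbb P^0(H)\le\epsilon-\tfrac{11}{20}\Delta.$$

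This proves the first claim.

For $K=1$, the halfspaces belonging to one coordinate are nested. It suffices to apply Chernoff's bound to two sets per coordinate: the union of those with probability at most $\epsilon-\Delta$, and the intersection of those with probability above $\epsilon-11\Delta/20$. □

We can now state the guarantee for the sparse formulation.

**Theorem 4.** *Suppose that Assumption 2 holds and $0<\Delta<\epsilon<1-1/\alpha$. Let*

$$K:=\max\Big\{L,\ \big\lceil\big(4\kappa\Lambda(4/\Delta)^{d+1}\big)^{1/\rho}\big\rceil\Big\},$$

*which is independent of $m$ and $n$. If $S$ satisfies (11), then with probability at least $1-\delta$,*

$$\mathcal F(\epsilon-\Delta)\subseteq\hat{\mathcal F}_K\subseteq\mathcal F(\epsilon).\tag{12}$$

*On this event and under Assumption 1, every minimizer of (6) yields an $(\epsilon,\Delta)$-solution. Moreover, (6) is an SDP with at most $m^K(S^2+K)^{K-1}$ linear constraints.*

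*Proof.* The first inclusion follows from Lemma 3 and $V_K\le V$. If $y\in\hat{\mathcal F}_K$, then $V_K(y)<\epsilon-\Delta/2$, and Theorem 2 gives $V(y)\le V_K(y)+\Delta/2\le\epsilon$.

Let $\hat X$ minimize (6), and obtain $\hat x$ from Assumption 1. Since $V$ is nonincreasing in each coordinate, $\mathcal A(\hat x\hat x^T)\in\mathcal F(\epsilon)$. The first inclusion gives $\hat x^TM_0\hat x\le\langle M_0,\hat X\rangle\le\mathrm{OPT}(\epsilon-\Delta)$.

Finally, fix a support of size $\min\{K,m\}$. The hyperplanes $\omega^T\xi^j=\omega^T\xi^{j'}$ divide the corresponding simplex into polytopes, on each of which $\gamma_{(k)}$ is linear. It is enough to impose the constraints at their vertices, and there are at most $(S^2+K)^{K-1}$ of these. □

If $\epsilon-\Delta<\rho\le\epsilon$, we decrease $\epsilon$ and $\Delta$ by the same amount until $\epsilon<\rho$. Thus $O(\log m)$ samples suffice whenever $\epsilon-\Delta<\rho$. The event (12) does not involve the matrices $M_i$. Without Assumption 1, the same statistical guarantee therefore holds for any minimizer of (6) restricted to $X=xx^T$.

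Algorithm 1 summarizes the method. It needs no mixed-integer separation step.

> **Algorithm 1** Sparse quantile-based formulation.
>
> **Input:** Matrices $M_0,\dots,M_m$, samples $\xi^1,\dots,\xi^S$, integers $k$ and $K$.
>
> 1. For each support of size $\min\{K,m\}$, list the vertices described in the proof of Theorem 4.
> 2. Minimize $\langle M_0,X\rangle$ over $X\succeq0$, subject to $\omega^T\mathcal A(X)\ge\gamma_{(k)}(\omega)$ for all listed $\omega$.
>
> **Output:** A minimizer $\hat X$.

## III. Lower Bounds

In this section, we show that neither the threshold nor the logarithm can be improved. We use two instances of (1), both of which satisfy Assumption 1:

$$\min_{x\in\mathbb R^m}\|x\|_2^2,\quad\text{s.t. }x_i^2\ge\xi_i,\quad\forall i\in[m],\tag{13}$$

$$\min_{x\in\mathbb R}x^2,\quad\text{s.t. }x^2\ge\xi_i,\quad\forall i\in[m].\tag{14}$$

A method *succeeds* on a class of distributions if, for each member, it returns an $(\epsilon,\Delta)$-solution with probability at least $9/10$. The method may be randomized, and its running time is unrestricted.

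**Theorem 5.** *Let $0<\Delta<\epsilon<1$. Below, $c>0$ depends only on $\epsilon$ and $\Delta$.*

*(i) Suppose that $\epsilon-\Delta>1-1/\alpha$ or $\epsilon-\Delta=1/2$, and let $r:=\min\{\epsilon-\Delta,1/2\}$. There exists $\kappa$, independent of $m$, such that success on (13) under Assumption 2 with $d=2$ requires $S\ge cm^{2r}$.*

*(ii) If $\epsilon-\Delta<1/2$, success on (14) for log-concave distributions requires $S\ge c\log m$. If $\epsilon\le1/5$ and $\Delta\le\epsilon/10$, it requires $S\ge\epsilon\log m/(150\Delta^2)$.*

*Proof.* (i) Let $a:=1/(1-r)\in(1,2]$. Let $W$ be a centered $a$-stable variable whose Lévy measure is carried by the positive half-line; for $a=2$, it is Gaussian. It has a positive density, and $\mathbb P[W>0]=1-1/a=r$ [19, Ch. VIII]. Its Fisher information $I$ is finite, because this holds for every sum of three independent variables with densities of bounded variation [20].

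Take independent copies $W_i$ and let $\xi_i:=\mu_i+W_i$, where $\mu\in\{0,h\}^m$ and $h:=(SI)^{-1/2}$. Every centered linear function of $\xi$ has the law of $b_1W_1-b_2W_2$ for some $b_1,b_2\ge0$. Since $a>\alpha$ or $a=2$, the norm $\|W\|_\alpha$ is finite. Hence the bounded density criterion of Section II gives Assumption 2 with $\kappa$ independent of $m$.

By stability, $V(\mu)=r\le\epsilon-\Delta$. Let $x$ be an $(\epsilon,\Delta)$-solution and put $y_i:=x_i^2$. It follows that $\sum_iy_i\le\sum_i\mu_i$.

Define $z>0$ by $\mathbb P[W>-z]=\epsilon$. Applying (3) to the uniform weight on $\{i\mid y_i<\mu_i\}$ gives $\sum_i(\mu_i-y_i)_+\le zm^{1/a}$. Therefore

$$\sum\nolimits_i|y_i-\mu_i|\le2zm^{1/a}.$$

Rounding $y$ to $\{0,h\}^m$ thus recovers $\mu$ with at most $4zm^{1/a}/h$ errors.

On the other hand, draw $\mu$ uniformly. The squared Hellinger distance between $W$ and $W+h$ is at most $Ih^2/4$. The total variation distance between their $S$-fold products is then at most $h\sqrt{SI}/2=1/2$. The coordinates are independent, so every estimator errs on each $\mu_i$ with probability at least $1/4$. Comparing the two bounds on the expected number of errors,

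$$m/4\le m/10+4zm^{1/a}\sqrt{SI}.$$

This gives $S\ge cm^{2r}$.

(ii) Suppose that $t_0>0$ and that $P,Q$ are log-concave laws on $\mathbb R$, with $P$ symmetric and

$$P(t_0,\infty)\le\epsilon-\Delta,\qquad Q(t_0,\infty)>\epsilon.$$

Under the null hypothesis, the entries of $\xi$ are independent with law $P$. Proschan's inequality [21] gives $\mathbb P[\omega^T\xi>t_0]\le P(t_0,\infty)$ for all $\omega\in\Omega$. Hence every $(\epsilon,\Delta)$-solution has $x^2\le t_0$. Under the $i$-th alternative, the law of $\xi_i$ is replaced by $Q$, and every $(\epsilon,\Delta)$-solution has $x^2>t_0$.

A successful method therefore separates the null from the uniform mixture of the alternatives by at least $4/5$ in total variation. The $\chi^2$-divergence of the mixture from the null must then exceed one. This divergence equals $((1+\chi^2(Q\|P))^S-1)/m$, so

$$S\ge\log m/\chi^2(Q\|P).$$

A standard Gaussian $P$ and a sufficiently large translate $Q$ prove the first claim.

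For the second claim, put $\theta:=e^{-t_0}:=2(\epsilon+\Delta)\le1/2$ and $\lambda:=5\Delta/\epsilon\le1/2$. Let $Q$ have density $e^{-|t|}/2$, and let $P$ have density proportional to $e^{-|t|-\lambda(|t|-t_0)_+}$. Direct integration gives $Q(t_0,\infty)=\epsilon+\Delta$ and

$$P(t_0,\infty)=\frac{\epsilon+\Delta}{1+\lambda(1-\theta)}\le\epsilon-\Delta,$$

$$1+\chi^2(Q\|P)=\Big(1-\frac{\theta\lambda}{1+\lambda}\Big)\Big(1+\frac{\theta\lambda}{1-\lambda}\Big)\le1+\frac{150\Delta^2}{\epsilon}.\qquad□$$

Restricting to sparse weights also has a statistical benefit, because the full formulation (4) can overfit.

**Example 1.** In problem (14), let the $\xi_i\ge0$ be independent with $\mathbb P[\xi_i>t]=(1+t)^{-3}$. Assumption 2 holds with $\alpha=2$, and Markov's inequality gives $\mathrm{OPT}(\epsilon-\Delta)\le1/(2\epsilon-2\Delta)$.

Suppose that $S\le m^{1/5}$. With probability tending to one, every sample $\xi^j$ has an entry $i_j$ exceeding $m^{1/4}$. The weight $\omega=S^{-1}\sum_je_{i_j}$ then satisfies $\gamma_{(k)}(\omega)\ge m^{1/20}$ for every $k$. Hence the cost under (4) diverges for every choice of $k$. In contrast, for $\epsilon<1/2$, Theorem 4 finds an $(\epsilon,\Delta)$-solution from $O(\log m)$ samples.

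## IV. Sharp Rates for Convex Measures

The sparsity level in Theorem 4 is dimension-free but can be very large. In this section, we find its optimal order under a shape condition.

**Assumption 3.** *The vector $\xi$ has the law of $\zeta/\zeta_0$, where $(\zeta_0,\zeta)\in\mathbb R^{1+m}$ is log-concave and $\zeta_0>0$.*

Taking $\zeta_0=1$ gives all log-concave distributions. The assumption also covers Borell's convex measures [25] with densities $g^{-(m+1)}$, where $g$ is positive and convex: give $(\zeta_0,\zeta)$ the density $e^{-tg(z/t)}/m!$ on $t>0$. In particular, it includes the multivariate Cauchy distribution, which has no mean.

We use the following standard facts [22].

- Log-concavity is preserved by affine maps, independent sums, and conditioning on convex sets or hyperplanes.
- A nonconstant log-concave variable $Z$ satisfies Grünbaum's inequality $\mathbb P[Z>\mathbb EZ]\ge1/e$.
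- It also satisfies Borell's inequality $\|Z\|_q\le Cq\|Z\|_1$ for $q\ge1$.

By [16], log-concave variables satisfy (5) with $\alpha=2$, $d=1$ and an absolute constant $\kappa$. Fix $\bar\epsilon\in(0,1/2)$. In this section, $L$ and $\Lambda$ denote the constants of Lemma 1 for these parameters and the level $\bar\epsilon$.

We start with a planar lemma.

**Lemma 6.** *Let $(T,Z)$ have a log-concave density $f$ that is positive near the origin. Suppose that*

$$\sigma:=\int_0^\infty zf(0,z)\,dz=\int_0^\infty zf(0,-z)\,dz.$$

*Put $p:=\mathbb P[T>0]$ and $q_\pm:=\mathbb P[T<0,\ \pm Z>0]$. Then:*

*(a) $\mathbb P[Z>0]\ge p(1-p)$;*

*(b) $\mathbb P[T<0<T+Z]\ge\sigma/(1+\sigma/q_+)$;*

*(c) $\mathbb P[T+Z<0<T]\le\sigma/(1-\sigma/q_-)$ whenever $\sigma<q_-$.*

*Proof.* By Ball's theorem [23], [22, Sec. 2.5], the map $v\mapsto(2\int_0^\infty sf(sv)\,ds)^{1/2}$ is the radial function of a convex body $B$ with the origin in its interior. In polar coordinates, the probability of any cone equals the area of its intersection with $B$. The points $(0,\pm r)$ with $r^2=2\sigma$ lie on the boundary of $B$. Let $z\ge-r-\lambda t$ be a supporting halfplane at $(0,-r)$.

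(a) Let $(h_+,0)$ and $(-h_-,0)$ be the boundary points on the $t$-axis. Form $B'\subseteq B$ by replacing $B\cap\{z>0\}$ with the triangle spanned by these two points and $(0,r)$. This triangle has area $A=r(h_++h_-)/2$.

Let $p_\pm$ be the area of $B'\cap\{\pm t>0\}$. By convexity, this set lies in the region

$$0\le\pm t\le h_\pm(1-z/r),\qquad z\ge-r-\lambda t.$$

Computing the area of the region gives

$$\frac1{p_\pm}\ge\frac1{2rh_\pm}\mp\frac{\lambda}{2r^2}.$$

When the region is unbounded, the right side is nonpositive and the inequality still holds. Adding the two inequalities yields $1/p_++1/p_-\ge1/A$, that is, $A\ge p_+p_-/(p_++p_-)$. Restoring $B\setminus B'$ increases the left side by the restored area and the right side by at most that amount. This proves (a).

(b) Call the probability $G$. We may assume that $G<\sigma$. Let $(-s,s)$, with $s>0$, be a boundary point of $B$. The triangle with vertices $(0,0)$, $(0,r)$ and $(-s,s)$ has area $G_0=rs/2\le G$, so $s<r$.

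The part of $B$ in the sector $0<z<-t$ lies on the origin's side of the line through $(0,r)$ and $(-s,s)$. Hence

$$q_+-G\le\frac{rs^2}{2(r-s)}=\frac{G_0^2}{\sigma-G_0}\le\frac{G^2}{\sigma-G}.$$

This rearranges to (b).

(c) If $\lambda>0$, the supporting halfplane cuts a triangle of area $\sigma/\lambda$ from the quadrant $t,z<0$. Thus in every case $\lambda\le\sigma/q_-<1$. The same halfplane cuts a triangle of area $\sigma/(1-\lambda)$ from the sector $0<t<-z$. This proves (c). □

**Theorem 7.** *There exists $C_0$, depending only on $\bar\epsilon$, with the following property. Under Assumption 3, for all $y\in\mathbb R^m$, $K\ge1$ and $0<p\le\min\{V(y),\bar\epsilon\}$,*

$$V_K(y)\ge p-p^2\min\{1,C_0/K\}.\tag{15}$$

*Proof.* The vector $Y:=\zeta-\zeta_0y$ is log-concave, and $\omega^TY$ has the same sign as $\omega^T(\xi-y)$. By continuity in $p$, we may assume that $\mathbb P[\omega^TY>0]>p$ for some $\omega\in\Omega$.

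Subtract small independent exponential variables from the entries of $Y$, and then subtract a common positive constant. This does not increase any violation probability. We may therefore assume that $Y$ has a log-concave density and that $T:=\omega^TY$ satisfies $\mathbb P[T>0]=p$. It suffices to bound $v_K:=\sup_{\nu\in\Omega_K}\mathbb P[\nu^TY>0]$ from below.

Let $b:=\mathbb E[Y\mid T=0]$. This point is interior to the support, and $\omega^Tb=0$. For every $\nu$ not parallel to $\omega$, Lemma 6 applies to $T$ and $Z=\nu^T(Y-b)$, with

$$\sigma(Z)=\tfrac12f_T(0)\,\mathbb E\big[|Z|\ \big|\ T=0\big],$$

where $f_T$ is the density of $T$.

*Step 1: unit vectors.* If $\omega$ is a unit vector, there is nothing to prove. Otherwise, choose $i$ with $b_i\ge0$. Lemma 6(a) gives $\mathbb P[Y_i>0]\ge\mathbb P[Y_i>b_i]\ge p-p^2$. This proves (15) for $K\le C_0$. From now on, assume that $K>C_0\ge2L$ and $v_K<p$.

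*Step 2: a decomposition.* Let $\mathcal Z$ be the linear space of variables $Z=\nu^TY$ such that $\nu^Tb=0$ and $\mathbb E[Z\mid T<0]=0$. A nonzero element of $\mathcal Z$ is not a multiple of $T$, and Grünbaum's inequality gives $q_\pm\ge(1-p)/e>1/6$. Parts (b) and (c) of Lemma 6 then imply

$$\mathbb P[T+Z>0]\ge p-18\sigma(Z)^2\quad\text{if }Z\in\mathcal Z,\ \sigma(Z)\le1/12.\tag{16}$$

Equip $\mathcal Z$ with the Euclidean norm $|Z|_0:=f_T(0)\,\mathbb E[Z^2\mid T=0]^{1/2}$. By Borell's inequality, $2\sigma(Z)\le|Z|_0\le C\sigma(Z)$.

The extreme rays of the cone $\{\nu\ge0\mid\nu^Tb=0\}$ have at most two nonzero entries. Thus $T=\sum_l\eta_l$, where each $\eta_l=\nu_l^TY$ comes from such a ray. Write $\eta_l=c_lT+Z_l$ with

$$c_l:=\mathbb E[\eta_l\mid T<0]\big/\mathbb E[T\mid T<0].$$

Then $Z_l\in\mathcal Z$, $\sum_lc_l=1$ and $\sum_lZ_l=0$. We claim that

$$\sum\nolimits_l\big(|c_l|+|Z_l|_0/p\big)\le\Gamma\tag{17}$$

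for a constant $\Gamma\ge1$ that depends only on $\bar\epsilon$.

Suppose first that $p\le1/8$, so that $(1-p)/e\ge2p$. If $c_l\le0$, Grünbaum's inequality on $\{T<0\}$ gives $\mathbb P[\eta_l>0]\ge2p$, which contradicts $v_K<p$. Hence every $c_l$ is positive. When $Z_l\ne0$, apply Lemma 6(b) to $Z_l/c_l$. Since $\mathbb P[T+Z_l/c_l>0]<p$ and $q_+\ge2p$, we get $\sigma(Z_l/c_l)\le2p$. Summing over $l$ proves (17).

Suppose next that $p>1/8$, and rescale $Y$ so that $\|T\|_2=1$. A combination of $L$ of the $\eta_l$ involves at most $2L<K$ entries of $Y$. Lemma 1 therefore gives $\sum_l\|\eta_l\|_2\le\Lambda$.

With $t_0:=1/(16\kappa)$, inequality (5) gives $\mathbb P[|T|\le t_0]\le1/16$. Consequently $\mathbb ET_-\ge7t_0/16$, and so $|c_l|+\|Z_l\|_2\le C\|\eta_l\|_2$. Moreover, if $Z\in\mathcal Z$ and $\sigma(Z)=1/6$, then Lemma 6(b) yields

$$1/12\le\mathbb P[T<0<T+Z]\le1/16+\|Z\|_2/t_0.$$

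By homogeneity, $\sigma(Z)\le C\|Z\|_2$ on $\mathcal Z$. Together, these bounds prove (17).

*Step 3: sampling.* Set $C_0:=\max\{2L,108\Gamma^2\}$ and $N:=\lfloor K/2\rfloor\ge K/3$. Let $\pi_l$ be proportional to the summands in (17). Draw $N$ independent indices from $\pi$, and let $(\bar c,\bar Z)$ be the average of the corresponding pairs $(c_l,Z_l)/\pi_l$. Its mean is $(1,0)$. By (17), the expectation of

$$(\bar c-1)^2+|\bar Z|_0^2/p^2$$

over the indices is at most $\Gamma^2/N\le1/36$. Fix a draw for which this quantity is at most $\Gamma^2/N$. Then $\bar c\ge1/2$ and $\sigma(\bar Z/\bar c)\le p\Gamma/\sqrt N\le1/12$.

The variable $T+\bar Z/\bar c$ is a nonnegative combination of at most $K$ entries of $Y$. By (16),

$$v_K\ge p-18\Gamma^2p^2/N\ge p-C_0p^2/K.\qquad□$$

In particular, for $\epsilon<1/2$, individual chance constraints at level $\epsilon(1-\epsilon)$ imply (3), however many constraints there are. For instance, individual levels of $0.99\%$ guarantee $1\%$ for every weight. The distribution-free construction from marginals in [24] uses the level $\epsilon/m$.

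The order of the error in (15) is optimal in both $p$ and $K$.

**Example 2.** Let $E_0,\dots,E_m$ be independent standard exponential variables, and let $\xi_i:=aE_i-E_0$ with $0<a<\log2$. This vector is log-concave, and

$$\mathbb P[\omega^T\xi>0]=1-\prod\nolimits_i(1+a\omega_i)^{-1}.$$

Hence $V_K(0)=1-(1+a/K)^{-K}$ for $K\le m$, while $V(0)\to p:=1-e^{-a}$ as $m\to\infty$. Since $t-\log(1+t)\ge t^2/4$ on $[0,1]$,

$$p-V_K(0)\ge\frac{e^{-a}a^2}{4K}\ge\frac{p^2}{8K}.$$

This example also refutes the conjecture of [1] on random weights. Fix $m\ge2$, and let $S\to\infty$ with $k/S\to1/(1+a)$. The vector $y_i=\gamma_{(k)}(e_i)$ satisfies (4) for all unit vectors and tends to zero. For every other weight $\omega$, the quantile $\gamma_{(k)}(\omega)$ has a positive limit. Thus $y$ violates (4) for a uniformly random weight with probability tending to one.

Finally, we translate Theorem 7 into guarantees for the DRO formulations.

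**Theorem 8.** *Suppose that Assumption 3 holds and $0<\Delta<\epsilon\le\bar\epsilon$. The inclusions (12) hold with probability at least $1-\delta$ in each of the following cases.*

*(i) $K=\lceil2C_0\epsilon^2/\Delta\rceil$ and $S$ satisfies (11).*

*(ii) $K=1$, $\Delta\ge2\epsilon^2$ and $S\ge C\epsilon\Delta^{-2}\log(2m/\delta)$.*

*(iii) $K=m$ and $S\ge C_1\Delta^{-4}\log(2m/\delta)$, where $C_1$ depends only on $\bar\epsilon$.*

*Proof.* In cases (i) and (ii), Theorem 7 shows that $V(y)\ge\epsilon$ implies $V_K(y)\ge\epsilon-\Delta/2$. Both inclusions follow from Lemma 3.

In case (iii), the sample size is sufficient for (i) with $\delta/2$ in place of $\delta$. Adding constraints only shrinks the feasible set, so $\hat{\mathcal F}_m\subseteq\mathcal F(\epsilon)$.

For the other inclusion, we combine Lemma 1 with the margin argument of [13]. Generate the samples from independent copies of $(\zeta_0,\zeta)$. Let $\phi_0:=\zeta_0/\|\zeta_0\|_2$. Let $\phi_i$ be the normalized component of $\zeta_i$ orthogonal to $\phi_0$ in $L^2$, or zero if that component vanishes. Define

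$$\mathcal T:=\Big\{\sum\nolimits_{i=0}^m\lambda_i\phi_i\ \Big|\ \sum\nolimits_i|\lambda_i|\le2\Lambda\Big\}.$$

Take $y\in\mathcal F(\epsilon-\Delta)$ and $\omega\in\Omega$. If $\omega^T(\zeta-\zeta_0y)$ vanishes on the support, no sample violates this constraint. Otherwise, let $T$ be its positive multiple with $\|T\|_2=1$. The $i$-th summand of $T$ lies in the span of $\phi_0$ and $\phi_i$. By Lemma 1, the norms of these summands add up to at most $\Lambda$. Hence $T\in\mathcal T$.

Put $\tau:=\Delta/(8\kappa)$ and $h(t):=\min\{1,(1+t/\tau)_+\}$. Let $D$ be the supremum over $T\in\mathcal T$ of the empirical mean of $h(T)$ minus its expectation. By (5),

$$\hat{\mathbb P}_S[T>0]\le\mathbb Eh(T)+D\le\epsilon-\Delta+\Delta/8+D.$$

Let $s_j$ be independent random signs, and let $\phi_i^j$ be the value of $\phi_i$ at the $j$-th sample. Symmetrization and contraction give

$$\mathbb ED\le\frac{C\Lambda}{\tau}\,\mathbb E\max_{0\le i\le m}\Big|\frac1S\sum_{j\in[S]}s_j\phi_i^j\Big|\le\frac{C\Lambda}{\tau}\sqrt{\frac{\log(2m)}{S}}.$$

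The last step uses Bernstein's inequality and $S\ge\log(2m)$, since Borell's inequality makes the $\phi_i$ uniformly subexponential.

Changing one sample changes $D$ by at most $1/S$. For $C_1$ large enough, the bounded differences inequality gives $D\le\Delta/8$ with probability at least $1-\delta/2$. On this event, $\hat{\mathbb P}_S[T>0]\le\epsilon-3\Delta/4$ for all the pairs $(y,\omega)$ above. Thus $\mathcal F(\epsilon-\Delta)\subseteq\hat{\mathcal F}_m$. □

By Theorem 5(ii), the sample size in case (ii) is optimal up to an absolute constant when $\delta=1/10$, $m\ge2$ and $2\epsilon^2\le\Delta\le\epsilon/10$. The corresponding SDP is no larger than the deterministic problem (2). Case (iii) proves the optimality conjecture of [1] for the original formulation, under Assumption 3 and up to the tolerance $\Delta$.

## V. Conclusion

We determined when all weighted averages of the stochastic constraints of a QCQP can be enforced at near-optimal cost from few samples. Under anti-concentration in $L^\alpha$, the critical violation level is $1-1/\alpha$. Below it, the chance constraint prevents cancellation, sparse weights control all weights, and one SDP built from $\Theta(\log m)$ samples suffices. Above it, polynomially many samples are unavoidable. Under Assumption 3, the worst-case error of $K$-sparse weights has exact order $\epsilon^2/K$. For $\alpha<2$, the sample size at the critical level itself, and the exact exponent for levels between $1-1/\alpha$ and $1/2$, remain open.
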